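\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm,includefoot]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\mathrm{est}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title{The cost of resolution in super-resolution multi-reference alignment of power-law Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
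A signal on the circle is observed many times, each time at $L$ equally spaced points, after an unknown continuous shift and with Gaussian noise of level $\sigma\geq1$. We ask how many observations are needed to estimate it with error $\eps$. The signal is not bandlimited: it is drawn from a Gaussian prior with a $1/f^\beta$ power spectrum, $1<\beta<3$. For large $L$ and $e^{-cL}\leq\eps\leq1/L$, we prove that the answer is $(\sigma/\eps)^{\Theta(q)}$, where $q=\log(1/\eps)/\log(L/\log(1/\eps))$. The upper and lower bounds differ by a constant factor in the exponent. The upper bound is attained by an explicit algorithm whose running time is polynomial in the number of observations. Thus, for this prior, the resolution can be raised to any fixed power in polynomial time. The degree of the polynomial necessarily grows quadratically with that power. When $L$ is large and fixed, the optimal error tends to zero and lies between two negative powers of the logarithm of the number of observations.
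\end{abstract}

\section{Introduction}

\paragraph{Model.}
Let $x$ be a real signal on the circle $\T=\R/\Z$, and let
\[
X(\theta)=\big(x(\theta),\,x(\theta+1/L),\,\ldots,\,x(\theta+(L-1)/L)\big)\in\R^L
\]
be its samples after a shift by $\theta$. The data are $N$ independent observations
\begin{equation}\label{eq:model}
y_i=X(\theta_i)+\sigma w_i,\qquad \theta_i\sim\mathrm{Uniform}(\T),\qquad w_i\sim\cN(0,I_L),
\end{equation}
where $\sigma$ is known and the shifts are not. This is the continuous version of super-resolution multi-reference alignment (MRA), proposed by Bendory, Jaffe, Leeb, Sharon and Singer~\cite[Section~6]{source}, with the bandlimit on $x$ removed.

Following~\cite{source}, we place a Gaussian prior on the signal. Throughout, $x$ is a centered stationary Gaussian process whose power spectrum $S[j]=\E|\hat x[j]|^2$ satisfies
\begin{equation}\label{eq:prior}
\kappa^{-1}\leq(1+|j|)^{\beta}S[j]\leq\kappa\quad(j\in\Z),\qquad 1<\beta<3,
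\end{equation}
for some $\kappa\geq1$. We put $H=(\beta-1)/2\in(0,1)$. The signal-to-noise ratio (SNR) is of order $1/\sigma^2$. A global shift cannot be identified, so we measure the error of an estimate $x_\est$ by
\[
\dist(x_\est,x)=\min_{s\in\T}\|x_\est(\cdot+s)-x\|_{L^2(\T)}.
\]
The \emph{sample complexity} $N^*(\eps)$ is the least $N$ for which some estimator has error at most $\eps$ with probability at least $0.9$, over both the signal and the data. The \emph{optimal error} is $\eps^*(N)=\inf\{\eps:N^*(\eps)\leq N\}$.

\paragraph{Connection with sampling theory.}
Discarding all frequencies of $x$ above $F$ leaves a root mean square error of order $F^{-H}$. An error $\eps$ therefore corresponds to the \emph{resolution} $F=\eps^{-1/H}$. The Nyquist frequency $L/2$ corresponds to an error of order $L^{-H}$, and we are interested in much smaller errors. Since $x$ has no bandlimit, infinitely many frequencies alias onto each Fourier coefficient of an observation. Those above the target resolution cannot be ignored, because they contaminate every statistic of the data.

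\paragraph{Super-resolution.}
For a discrete version of~\eqref{eq:model}, the authors of~\cite{source} show that a number of observations of order $\sigma^6$ allows one to square the resolution. Their result concerns identifiability as $\sigma\to\infty$, and rests on a computer verification for $L\leq192$. They conjecture that $\sigma^{2q}$ observations yield a resolution of order $L^{q-1}$, so that unlimited data yield unlimited resolution. They also ask about continuous shifts, and they report that expectation-maximization fails already near the resolution $L^{3/2}$.

Their stated motivation is to understand the resolution limits of imaging methods such as cryo-electron microscopy (cryo-EM). An exponent of $\sigma$ does not settle this question, since the factor in front of it may grow very quickly with the resolution. One would like to know which resolution can be reached with given $N$, $L$ and $\sigma$, and whether an efficient algorithm reaches it.

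\paragraph{Main contributions.}
We answer both questions for the prior~\eqref{eq:prior}, up to constant factors in the exponents. All constants below depend only on $\beta$ and $\kappa$.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:prior}. There are $c,C,L_0>0$ such that for all $L\geq L_0$, $\sigma\geq1$ and $e^{-cL}\leq\eps\leq1/L$,
\begin{equation}\label{eq:law}
\Big(\frac{\sigma}{\eps}\Big)^{cq}\leq N^*(\eps)\leq\Big(\frac{\sigma}{\eps}\Big)^{Cq},
\qquad\text{where}\quad q=\frac{\log(1/\eps)}{\log\big(L/\log(1/\eps)\big)}.
\end{equation}
The upper bound is attained by an algorithm that performs $N\eps^{-C}$ arithmetic operations. Its guarantee also holds in the supremum norm, and for shifts drawn from any unknown density bounded below by $1/\kappa$.
\end{thm}

Substituting into~\eqref{eq:law} gives two more transparent statements. In both, $\log(L/\log(1/\eps))$ is of order $\log L$.

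\begin{cor}\label{cor:main}
Assume~\eqref{eq:prior}, $L\geq L_0$ and $\sigma\geq1$.
\begin{enumerate}
\item For $1\leq Q\leq\sqrt L$, we have $N^*(L^{-Q})=\sigma^{\Theta(Q)}L^{\Theta(Q^2)}$.
\item For $\sigma\leq L$ and $L^C\leq N\leq e^L$, we have
$\eps^*(N)=\exp\big(-\Theta(\sqrt{\log L\,\log N})\big)$.
\end{enumerate}
\end{cor}

The factor $\sigma^{\Theta(Q)}$ has the form conjectured in~\cite{source}, although here the signal has infinitely many parameters. The factor $L^{\Theta(Q^2)}$ is invisible in the limit $\sigma\to\infty$, and it dominates at any fixed SNR. If the shifts were known, local averaging would need only $(\sigma/\eps)^{O(1)}$ observations. Corollary~\ref{cor:main} shows that no such bound holds when they are unknown.

Our second theorem concerns a fixed detector and an unlimited number of observations.

\begin{thm}\label{thm:fixed}
Assume~\eqref{eq:prior}, and fix $L\geq L_0$ and $\sigma\geq1$. For all sufficiently large $N$,
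\[
(\log N)^{-CL}\leq\eps^*(N)\leq(\log N)^{-c}.
\]
\end{thm}

So the achievable resolution is unbounded, but it eventually grows only polylogarithmically in $N$. We do not determine the exponent in this regime.

\paragraph{The algorithm.}
The noiseless observations $X(\theta)$ trace a closed curve in $\R^L$. The algorithm locates a projection of this curve from estimated moments, orders its points, and then recovers the parameter $\theta$ from the roughness of the curve. It never estimates the shift of an individual observation.

The main step in its analysis is the construction of polynomials of degree $O(q)$ that, along the curve, concentrate near a prescribed point. A generic bump function of width $\eps$ would need a degree polynomial in $1/\eps$. The much smaller degree is possible because the curve is random and lies in a space of high dimension.

\paragraph{Remark on terminology and notation.}
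The letters $c,C$ denote positive constants that depend only on $\beta,\kappa$ and may change from line to line. We always assume $\sigma\geq1$ and $L\geq L_0$, and we enlarge $L_0$ when needed. The distance on $\T$ is $|s-t|$, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. For a polynomial $g$, we write $|g|_1,|g|_2,|g|_\infty$ for the norms of its vector of coefficients. The norm $|\cdot|_1$ is submultiplicative. The number of monomials of degree at most $m$ in $L$ variables is $D_m=\binom{L+m}{m}$.

\section{Background on multi-reference alignment and moments}

For a finite-dimensional signal and $\sigma\to\infty$, the sample complexity of MRA is governed by the lowest order of moments that identifies the signal~\cite{bnr,perry,orbit}. The analysis in~\cite{source} applies this principle after reducing discrete super-resolution to heterogeneous MRA. Recent work gives recovery procedures from three moments for other finite-dimensional models with a linear measurement operator, namely projected MRA~\cite{pmra,ww} and, under conditions on the radial shells, cryo-EM~\cite{cryo}. Rates of estimation are known for high-dimensional MRA~\cite{dfz,rbo} and for a functional version of MRA~\cite{functional}. These works do not address frequencies beyond a fixed sampling grid. We are not aware of an earlier finite-sample recovery guarantee for~\eqref{eq:model} in the sub-Nyquist regime, or of an earlier efficient algorithm for it with a proof of correctness.

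Model~\eqref{eq:model} is also a problem of estimating a curve from noisy, unordered points. For smooth manifolds in a fixed dimension, the minimax rate under Gaussian noise is logarithmic~\cite{gpvw}. Lo and Khoo~\cite{lokhoo} prove local identifiability from the third moment for polygonal curves with at most as many segments as the ambient dimension. Our curve has infinitely many parameters, and the recovery is global.

The moments are estimated in the standard way. Let $\mu$ be the law of $X(\theta)$ given $x$, and let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Define a linear functional $\cM$ on polynomials in $L$ variables by
\begin{equation}\label{eq:moments}
\cM(y^\alpha)=\frac1N\sum_{i=1}^N\prod_{\ell=0}^{L-1}\sigma^{\alpha_\ell}\,\mathrm{He}_{\alpha_\ell}\big(y_i[\ell]/\sigma\big).
\end{equation}
Given $x$, the value $\cM(g)$ is an unbiased estimate of $\int g\,d\mu$.

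Several of our tools come from elsewhere. Moment matrices and localizing matrices were used to find the support of a measure in~\cite{lasserre,ppl}, and polynomials that nearly vanish on the parameters were used to learn mixtures in~\cite{dk}. Splitting the coordinates into blocks, and leaving out one randomly perturbed point, are techniques from the smoothed analysis of tensor decompositions~\cite{bcmv}. Here a whole continuum of other points must be suppressed, which we do by imposing zeros of high order. Lemma~\ref{lem:bumps} is a form of local nondeterminism~\cite{pitt}, and Lemma~\ref{lem:embed} is a quantitative delay embedding in the spirit of~\cite{syc}. Truncated variation was introduced by {\L}ochowski; see~\cite{bl,dlmp} for related estimates for fractional Brownian motion. Finally, the comparison of Gaussian mixtures with equal low-order moments follows~\cite{bnr}.

\section{Analysis}\label{sec:analysis}

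Section~\ref{sec:prior} collects properties of the prior. Section~\ref{sec:peaks} shows that moments of low order locate the curve. Section~\ref{sec:lower} proves the lower bounds.

We first record how $q$ enters. Put $u=\log(1/\eps)$ and suppose that $\log L\leq u\leq L/e$. Then $1\leq q\leq u$ and $L/q\leq(L/u)^2$. We have $\log D_m\leq m\log(e(1+L/m))$, and the right-hand side increases with $m$. Hence, for every $t>0$,
\begin{equation}\label{eq:count}
m\leq tq\quad\Longrightarrow\quad \log D_m\leq t\big(3+\log(1+1/t)\big)\,u .
\end{equation}
Informally, $q$ is the order at which the number of moments reaches a power of $1/\eps$.

\subsection{Properties of the prior}\label{sec:prior}

Let $h=H/2$, and let $\|x\|_h$ be the sum of the supremum norm and the $h$-H\"older seminorm of $x$. By~\eqref{eq:prior}, $\E(x(s)-x(t))^2\leq C|s-t|^{2H}$. By Kolmogorov's continuity theorem, each moment of $\|x\|_h$ is bounded by a constant. We fix a constant $B\geq1$ such that
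\[
\cH=\{\|x\|_h\leq B\}\quad\text{satisfies}\quad\Prob(\cH)\geq0.99 .
\]
We also fix a smooth function $\psi:\R\to[0,1]$, supported in $[-1,1]$, with $\psi(0)=1$.

\begin{lemma}\label{lem:bumps}
There is $c_0\in(0,1)$ with the following property. Let $0<\delta\leq1/4$, and let $t_1,\ldots,t_n\in\T$ have mutual distances at least $2\delta$. Then, possibly on a larger probability space,
\[
x=\tilde x+c_0\delta^H\sum_{i=1}^n\xi_i\,\psi\Big(\frac{\cdot-t_i}{\delta}\Big),
\]
where $\xi\sim\cN(0,I_n)$ is independent of the centered Gaussian process $\tilde x$.
\end{lemma}

\begin{proof}
Denote the bumps by $\psi_i$ and let $v=\sum a_i\psi_i$ with $\|a\|=1$. The bumps do not overlap, so $\int v^2\leq C\delta$ and $\int(v'')^2\leq C\delta^{-3}$. By H\"older's inequality,
\[
\sum_j|\hat v[j]|^2/S[j]\leq C\delta^{1-\beta/4}\delta^{-3\beta/4}=C\delta^{-2H}.
\]
For a finitely supported signed measure $\nu$, the Cauchy--Schwarz inequality now gives $(\int v\,d\nu)^2\leq C\delta^{-2H}\Var(\int x\,d\nu)$. Maximizing over $a$ yields
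$c_0^2\delta^{2H}\sum_i(\int\psi_i\,d\nu)^2\leq\Var(\int x\,d\nu)$.
The covariance of $x$ minus that of the sum of bumps is therefore positive semidefinite. We take it as the covariance of $\tilde x$.
\end{proof}

We call $\delta$ the \emph{width} of the bumps. The next lemma says that a constant number of samples determines the shift. Let
\[
k=\Big\lceil\frac{1+4/h}{1-H}\Big\rceil,\qquad Z(\theta)=\pi(X(\theta))\in\R^k,
\]
where $\pi$ is the projection onto the first $k$ coordinates.

\begin{lemma}\label{lem:embed}
With probability at least $0.98$, the event $\cH$ holds and, for all $s,t\in\T$ and $0<r\leq1/(8L)$,
\begin{equation}\label{eq:embed}
\|Z(s)-Z(t)\|\leq r\quad\Longrightarrow\quad|s-t|\leq4r .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=2^{-i}/(4L)$ with $i\geq0$, and fix $s,t$ with $|s-t|\geq\omega$. Apply Lemma~\ref{lem:bumps} with width $\omega$ at the points $t+j/L$, $0\leq j<k$. Bump $j'$ affects entry $j$ of $Z(s)$ only if $|s-t-(j'-j)/L|<\omega$. Since $L\geq2k$, this holds for at most one value of $j'-j$, and that value is not zero. Given $\tilde x$, the vector $Z(t)-Z(s)$ is thus a constant plus $c_0\omega^HT\xi$, where $T$ is triangular with unit diagonal. It follows that
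\[
\Prob\big(\|Z(t)-Z(s)\|\leq2\omega\big)\leq C\omega^{k(1-H)}\leq C\omega^{1+4/h}.
\]
Take a union bound over all $\omega$ and over all such pairs in a grid of $\lceil\omega^{-2/h}\rceil$ equally spaced points. With probability $1-C/L$, none of these events occurs.

Suppose also that $\cH$ holds, and that $s,t,r$ violate~\eqref{eq:embed}. Choose $\omega\in[r,2r)$, and let $s',t'$ be the grid points nearest to $s,t$. Then $|s'-t'|\geq\omega$ and $\|Z(s')-Z(t')\|\leq\omega+2\sqrt kB\omega^2\leq2\omega$, a contradiction.
\end{proof}

\subsection{Locating the curve from moments of low order}\label{sec:peaks}

In this subsection the shifts may have any density bounded below by $1/\kappa$. Fix an accuracy $\eta\leq L^{-2}$, and for $z\in\R^k$ put
\[
W_z(y)=\eta^2-\|\pi(y)-z\|^2 .
\]
If $\int g^2W_z\,d\mu>0$ for some polynomial $g$, then $z$ is within $\eta$ of the curve $Z(\T)$. We need a robust converse. Say that $z$ is \emph{$(\Delta,\lambda)$-certified} if some polynomial $g$ in $L$ variables, of degree at most $\Delta$, satisfies
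\[
\int g^2W_z\,d\mu>2\lambda|g|_2^2 .
\]

\begin{prop}\label{prop:peak}
There are positive integer constants $A$ and $C_1$ with the following property. Let $d$ be a positive multiple of $4$, and suppose that $n=\lfloor L/d\rfloor$ satisfies $n\geq16$ and $n^{d/2}\geq\eta^{-A}$. Then, with probability at least $0.98$, every $z$ within $\eta/4$ of $Z(\T)$ is $(C_1d,\eta^{C_1d})$-certified.
\end{prop}

Choose $d$ disjoint blocks of $n$ coordinates each. A polynomial in these coordinates is \emph{block-affine} if it has degree at most one in each block. The block-affine polynomials form a translation-invariant space of dimension $(n+1)^d$.

\begin{lemma}\label{lem:anti}
Let $f$ be block-affine with $|f|_\infty=1$. Let $R\geq1$, $\|y\|_\infty\leq R$, $0<\tau\leq1$ and $\xi\sim\cN(0,I_L)$. Then $\E|f(y+\tau\xi)|^{-1/2}\leq(CnR/\tau)^{d/2}$.
\end{lemma}

\begin{proof}
A Gaussian variable $G$ with mean $m$ and standard deviation $s$ satisfies $\E|G|^{-1/2}\leq C\max(|m|,s)^{-1/2}$. Let $d=1$ and $f=f_0+\sum_{j=1}^nf_jy[j]$. If $|f_j|\geq1/(2nR)$ for some $j\geq1$, then $s\geq\tau/(2nR)$. Otherwise $|f_0|=1$ and $|m|\geq1/2$. This proves the case $d=1$.

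In general, expand $f$ in the same way in its last block, so that the $f_j$ are block-affine in the other blocks. Given those blocks, the conditional expectation is at most $(CnR/\tau)^{1/2}(\max_j|f_j(y+\tau\xi)|)^{-1/2}$. Some $f_j$ has $|f_j|_\infty=1$, and we apply the induction hypothesis to it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peak}]
Define $\delta$ by $\delta^{h/4}=\eta^{3+1/h}$. Since $\delta^{-h/4}\geq L^{10}$, any constant multiple of $L$ is at most $\delta^{-h/4}$. Put
\[
A_1=9+6/h,\qquad A_2=\lceil2(A_1+1)/h\rceil,\qquad A_3=4(A_1+A_2+1)/h,\qquad K=\lceil\delta^{-A_3}\rceil .
\]
Choose $A$ so that $K\leq\eta^{-A}$; then $K\leq n^{d/2}$. Fix $t\in\T$. We construct a polynomial that concentrates near $X(t)$.

\medskip\noindent\emph{Step 1: vanishing away from $t$.}
Apply Lemma~\ref{lem:bumps} with width $\delta$ at all $L$ points $t+\ell/L$. Let $\tilde X$ be the curve associated with $\tilde x$, and let
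\[
O=\{s\in\T:|s-t-\ell/L|\geq\delta\ \text{for all }\ell\}.
\]
Then $X=\tilde X$ on $O$, whereas $X(t)=\tilde X(t)+\tau\xi$ with $\tau=c_0\delta^H\in[\delta,1]$.

Divide $\T$ into $K$ equal arcs, and pick a point $s_i\in O$ in each arc that meets $O$. We ask that the Taylor expansion of a block-affine polynomial at each $\tilde X(s_i)$ contain no term of degree less than $d/4$. Since $2^d\leq n^{d/4}$, the number of these linear conditions is at most
\[
K\sum_{j<d/4}\binom djn^j\leq K2^dn^{d/4}\leq n^d<(n+1)^d .
\]
So there is a solution $f$ with $|f|_\infty=1$. We choose it as a measurable function of $\tilde x$, which makes it independent of $\xi$.

If $\|y\|_\infty\leq B$, then $|f(y+\cdot)|_1\leq(n+1)^d(1+B)^d\leq(4BL)^d$. On $\cH$ we therefore have
\begin{align}
|f(X(s))|&\leq\delta^{-d}&&\text{for all }s,\label{eq:f1}\\
|f(X(s))-f(X(t))|&\leq\delta^{-d}B|s-t|^h&&\text{for }|s-t|\leq\delta,\label{eq:f2}\\
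|f(X(s))|&\leq(4BL)^d(BK^{-h})^{d/4}\leq\delta^{(A_1+A_2)d}&&\text{for }s\in O.\label{eq:f3}
\end{align}
The last line follows by expanding $f$ at $X(s_i)$, where $s_i$ lies in the same arc as $s$.

\medskip\noindent\emph{Step 2: not vanishing at $t$.}
By Chebyshev's inequality, $\|\tilde X(t)\|_\infty\leq1/\delta$ except with probability $CL\delta^2\leq\delta$. Given such an $\tilde x$, Lemma~\ref{lem:anti} bounds the conditional expectation of $|f(X(t))|^{-1/2}$ by $\delta^{-3d/2}$. By Markov's inequality,
\begin{equation}\label{eq:f4}
|f(X(t))|\geq\delta^{4d}
\end{equation}
except with probability $\delta+\delta^{d/2}\leq2\delta$.

\medskip\noindent\emph{Step 3: removing the cyclic copies.}
The arcs around $t+\ell/L$, $\ell\neq0$, are not in $O$ and need a separate factor. The matrix with rows $X(t+\ell/L)$ is circulant up to the order of its rows. Its singular values are the moduli of the unnormalized discrete Fourier coefficients of $X(t)$. By Lemma~\ref{lem:bumps} with width $1/(4L)$, the real part of each coefficient is Gaussian with standard deviation at least $c/L$. So all singular values exceed $\eta^{2+1/h}$, except with probability $CL^2\eta^{2+1/h}\leq C\eta^{1+1/h}$.

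In that case there is a linear form $\varphi$ with $\varphi(X(t+\ell/L))=\mathbf 1_{\ell=0}$ for $0\leq\ell<L$, and with $|\varphi|_1\leq\sqrt L\eta^{-2-1/h}\leq\delta^{-h/4}$. On $\cH$,
\begin{equation}\label{eq:phi}
|\varphi(X(s))|\leq\delta^{-1}\ \text{ for all }s,\qquad
|\varphi(X(s))-\mathbf 1_{\ell=0}|\leq\delta^{h/2}\ \text{ for }|s-t-\ell/L|\leq\delta .
\end{equation}

\medskip\noindent\emph{Step 4: the certificate.}
Assume $\cH$ and the conclusions of Steps 2 and 3, and let $g=f\varphi^{A_2d}$. Its degree is at most $(1+A_2)d$, and $|g|_2\leq\delta^{-(1+A_2)d}$. Use~\eqref{eq:phi} together with~\eqref{eq:f3} on $O$, and together with~\eqref{eq:f1} on the arcs with $\ell\neq0$. This gives
\[
|g(X(s))|\leq\delta^{A_1d}\qquad\text{whenever }|s-t|\geq\delta .
\]
If $|s-t|\leq\delta^{6d/h}$, then $|f(X(s))|\geq\delta^{4d}/2$ by~\eqref{eq:f2} and~\eqref{eq:f4}. Also $\varphi(X(s))^{A_2d}\geq1-A_2d\delta^{h/2}\geq1/2$. This arc therefore contributes at least $\delta^{8d+6d/h}/(16\kappa)\geq\delta^{A_1d}$ to $\int g^2\,d\mu$.

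Now let $\|z-Z(t)\|\leq\eta/3$. Then $W_z(X(s))\geq3\eta^2/4$ for $|s-t|\leq\delta$, and $W_z(X(s))\geq-C$ for all $s$. Hence
\[
\int g^2W_z\,d\mu\geq\tfrac34\eta^2\delta^{A_1d}-C\delta^{2A_1d}>2\delta^{(A_1+1)d}\geq2\delta^{(A_1+2A_2+3)d}|g|_2^2 .
\]
As $\delta$ is a fixed power of $\eta$, the point $z$ is $(C_1d,\eta^{C_1d})$-certified for a suitable $C_1$.

Finally, let $t$ range over a grid of $C\eta^{-1/h}$ points. On $\cH$, every point of $Z(\T)$ is then within $\eta/12$ of some $Z(t)$. The probability that Step 2 or Step 3 fails at some grid point is at most $C\eta\leq0.01$.
\end{proof}

When $\eta$ is too small for Proposition~\ref{prop:peak} to apply, we use a generic bump function.

\begin{lemma}\label{lem:crude}
Let $m=\lceil\eta^{-3}\rceil$. On $\cH$, every $z$ within $\eta/4$ of $Z(\T)$ is $(2m,e^{-Cm})$-certified.
\end{lemma}

\begin{proof}
Let $R=3\sqrt kB$, so that $\|Z(\theta)-z\|\leq R$ for all $\theta$. Take $g=(1-\|\pi(y)-z\|^2/R^2)^m$, for which $|g|_2\leq e^{Cm}$. The shifts with $\|Z(\theta)-z\|\leq\eta/2$ have probability at least $c\eta^{1/h}$. Therefore
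\[
\int g^2W_z\,d\mu\geq c\eta^{2+1/h}\Big(1-\frac{\eta^2}{4R^2}\Big)^{2m}-R^2\Big(1-\frac{\eta^2}{R^2}\Big)^{2m}.
\]
The second power is at most $e^{-c/\eta}$ times the first, so the right-hand side is at least $e^{-Cm}$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

In this subsection the shifts are uniform. The idea is that the data depend on a short piece of the curve essentially only through its moments of low order. We need to show that even exact knowledge of these moments leaves a definite uncertainty. This is the content of the following lemma, proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
There is an absolute constant $c_1>0$ with the following property. Let $n\geq2$, $m\geq1$ and $\xi\sim\cN(0,I_n)$. Let $\Phi:\R^n\to\R^{n-1}$ be a polynomial map of degree at most $m$. For every measurable $G:\R^{n-1}\to\R^n$,
\[
\Prob\big(\|G(\Phi(\xi))-\xi\|\leq c_1(nm)^{-5}\big)\leq0.6 .
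\]
\end{lemma}

\begin{prop}\label{prop:lower}
There is a constant $C_0\geq1$ such that, for every $m\geq1$ and $N\leq(\sigma D_m)^{2m+2}$, every estimator satisfies
$\Prob(\dist(x_\est,x)\leq D_m^{-C_0})\leq0.7$.
\end{prop}

\begin{proof}
Put $D=D_m$, $n=D+2$, $\delta=(10BD^2)^{-1/h}$ and $I=[0,\delta]$. Note that $D>\max(L,m)$. Apply Lemma~\ref{lem:bumps} with $n$ bumps of width $\delta/(2n)$ supported in $I$. Given $\tilde x$, let $\Phi(\xi)$ list the $n-1$ numbers
\[
\operatorname{Re}\hat x[1],\qquad\operatorname{Im}\hat x[1],\qquad\int_IX(\theta)^\alpha\,d\theta\quad(1\leq|\alpha|\leq m).
\]
They are polynomials in $\xi$ of degree at most $m$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $(\tilde x,\Phi(\xi))$. Let $x'$ and $X'$ be the corresponding signal and curve. The signal $x'$ has the same law as $x$.

\medskip\noindent\emph{The two signals produce nearly the same data.}
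Suppose that $\|x\|_h,\|x'\|_h\leq B$, which has probability at least $0.98$. The curves $X$ and $X'$ agree outside the $L$ disjoint arcs $I+\ell/L$. On those arcs they are cyclic permutations of their restrictions to $I$.

Let $\theta$ be uniform on $I$. Then $X(\theta)$ and $X'(\theta)$ have the same moments up to order $m$. Subtract their common mean and divide by $\sigma$, obtaining $U$ and $U'$ with
\[
\|U\|,\|U'\|\leq\rho:=\sqrt LB\delta^h/\sigma\leq1/(10\sigma D).
\]
Let $w\sim\cN(0,I_L)$. The density of $U+w$ relative to that of $w$ is $p(y)=\E\exp(\langle y,U\rangle-\|U\|^2/2)$. Define $p'$ in the same way. Jensen's inequality gives $p'\geq e^{-\rho^2/2}\geq1/2$. Expanding the identity $\E_w\,e^{\langle w,a+b\rangle-(\|a\|^2+\|b\|^2)/2}=e^{\langle a,b\rangle}$ in powers of $\langle a,b\rangle$, we obtain
\[
\chi^2(U+w\,\|\,U'+w)\leq2\,\E\big(p(w)-p'(w)\big)^2
=2\sum_{j>m}\frac{\|\E U^{\otimes j}-\E U'^{\otimes j}\|^2}{j!}\leq8\rho^{2m+2}.
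\]
By convexity, the Kullback--Leibler divergence between one observation of $x$ and one of $x'$ is also at most $8\rho^{2m+2}$. For $N$ observations it is at most $8\cdot10^{-4}$. By Pinsker's inequality, the total variation distance is at most $0.02$.

Let $x'_\est$ be the output of the estimator on data generated from $x'$. We have shown that, for every $\eps$,
\begin{equation}\label{eq:swap}
\Prob(\dist(x_\est,x)\leq\eps)\leq\Prob(\dist(x'_\est,x)\leq\eps)+0.04 .
\end{equation}

\medskip\noindent\emph{An accurate $x'_\est$ would determine $\xi$.}
With probability at least $0.98$, both $\cH$ and $|\hat x[1]|\geq c$ hold. Suppose that they do, and that $\dist(x'_\est,x)\leq\eps$. Shift $x'_\est$ so that its first Fourier coefficient has the same phase as $\hat x[1]$. This shift is within $C\eps$ of an optimal one, so the result is within $C\eps^h$ of $x$ in $L^2$. Subtract $\tilde x$ and project onto the bumps, which are orthogonal. We obtain an estimate of $\xi$ with error at most $C\eps^h(2n/\delta)^{H+1/2}$. For $\eps=D^{-C_0}$ and $C_0$ large, this is less than $c_1(nm)^{-5}$.

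This estimate is a function of $\tilde x$, of $\Phi(\xi)$, and of auxiliary randomness independent of $(\tilde x,\xi)$. Conditioning on $\tilde x$ and on that randomness, we may apply Lemma~\ref{lem:poly}. The probability on the right of~\eqref{eq:swap} is thus at most $0.62$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:fixed}]
Consider Theorem~\ref{thm:main}, and suppose first that $\eps\leq(L+1)^{-C_0}$. Let $m\geq1$ be the largest integer with $D_m^{-C_0}\geq\eps$. Then $\log D_{m+1}>u/C_0$. By~\eqref{eq:count} with $t$ small, $m+1\geq cq$. Since $D_{m+1}\leq D_m^2$, we also have $D_m\geq\eps^{-1/(2C_0)}$. Proposition~\ref{prop:lower} gives
\[
N^*(\eps)>(\sigma D_m)^{2m+2}\geq(\sigma/\eps)^{cq}.
\]

Suppose next that $(L+1)^{-C_0}<\eps\leq1/L$, so that $q\leq C$. Reveal to the estimator all shifts and all Fourier coefficients except $\hat x[0]$. The posterior of $\hat x[0]$ is Gaussian with variance $(1/S[0]+NL/\sigma^2)^{-1}$. Success with probability $0.9$ requires this variance to be at most $\eps^2$. Hence $N\geq\sigma^2/(2L\eps^2)\geq\sigma^2/(2\eps)\geq(\sigma/\eps)^{cq}$.

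For Theorem~\ref{thm:fixed}, apply Proposition~\ref{prop:lower} with $m=\lceil\log N\rceil$ and use $D_m\leq(m+1)^L$.
\end{proof}

\section{A recovery algorithm}\label{sec:algorithm}

We now describe the algorithm and prove the upper bounds. The shifts may have any density bounded below by $1/\kappa$. The input consists of the data, $\sigma$, $\beta$, $\kappa$ and a target error $\eps\leq1/L$. Set
\[
b=\tfrac12\min\Big(1,\frac{1-H}{H}\Big),\qquad a=\eps^{3/(bh)},\qquad\eta=\eps^{C_2},\qquad r_1=\eta^{h/2},\qquad r_2=r_1^{h/2}.
\]
The constant $C_2\geq2$ is chosen so that
\begin{equation}\label{eq:scales}
r_2^h\leq a^{2+1/h}.
\end{equation}
In particular, $r_2\leq a\leq1/(24L)$. Two more parameters, $\Delta$ and $\lambda$, are chosen in Section~\ref{sec:finish}. Until then, we work on the event that the conclusion of Lemma~\ref{lem:embed} holds and that every point within $\eta/4$ of $Z(\T)$ is $(\Delta,\lambda)$-certified.

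\subsection{Finding points on the curve}

Compute the moments~\eqref{eq:moments} up to order $2\Delta+2$. Let $z$ range over the grid of spacing $\eta/(4\sqrt k)$ in $[-2B,2B]^k$. \emph{Accept} $z$ if the quadratic form
\[
g\mapsto\cM(g^2W_z)-\lambda|g|_2^2,\qquad\deg g\leq\Delta,
\]
is not negative semidefinite. Let $\cC$ be the set of accepted points. The search takes place in the constant dimension $k$, while the test polynomials use all $L$ samples.

\begin{lemma}\label{lem:points}
Let $D=D_{2\Delta+2}$, and suppose that
\begin{equation}\label{eq:N}
N\geq CD^3(C\sigma\Delta)^{4\Delta+4}\lambda^{-2}.
\end{equation}
Then, with probability at least $0.99$ given $x$, the Hausdorff distance between $\cC$ and $Z(\T)$ is at most~$\eta$.
\end{lemma}

\begin{proof}
Recall that $\mathrm{He}_j(y)=\E(y+\sqrt{-1}\,w')^j$, where $w'\sim\cN(0,1)$. By Jensen's inequality, a factor of degree $j$ in~\eqref{eq:moments} has second moment at most $(B+C\sigma\sqrt j)^{2j}$ given the shift. The factors are independent given the shift. So each estimated moment has variance at most $(C\sigma\Delta)^{4\Delta+4}/N$.

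For $z$ in the grid, $|g^2W_z|_1\leq C|g|_1^2\leq CD|g|_2^2$. Apply Chebyshev's inequality and a union bound over the $D$ moments. With probability at least $0.99$,
\[
\Big|\cM(g^2W_z)-\int g^2W_z\,d\mu\Big|\leq\lambda|g|_2^2\qquad\text{for all }g\text{ and }z .
\]
An accepted point then has $\int g^2W_z\,d\mu>0$ for some $g$, so it is within $\eta$ of $Z(\T)$. Conversely, every point of $Z(\T)$ is within $\eta/4$ of a grid point. That grid point is certified, and hence accepted.
\end{proof}

\subsection{Ordering the points}

Assume the conclusion of Lemma~\ref{lem:points}. For the analysis only, assign to each $z\in\cC$ a \emph{label} $\theta_z\in\T$ with $\|z-Z(\theta_z)\|\leq\eta$. By $\cH$ and~\eqref{eq:embed},
\begin{gather}
\|z-z'\|\leq2\eta+\sqrt kB|\theta_z-\theta_{z'}|^h,\label{eq:lab1}\\
\|z-z'\|\leq r\quad\Longrightarrow\quad|\theta_z-\theta_{z'}|\leq12r\qquad(\eta\leq r\leq r_2).\label{eq:lab2}
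\end{gather}

Form a graph on $\cC$ by joining points at distance at most $3\eta$. Choose a maximal subset $\cS\subset\cC$ whose mutual distances exceed $r_2$. For $v\in\cS$, let $U_v=\{z\in\cC:\|z-v\|\leq r_1\}$. Declare distinct points $z,z'\in\cS$ to be \emph{neighbors} if they are joined by a path that avoids $U_v$ for every $v\in\cS\setminus\{z,z'\}$.

\begin{lemma}\label{lem:order}
The labels of the points of $\cS$ are distinct, and the gaps between consecutive labels are at most $24r_2$. Two points of $\cS$ are neighbors if and only if their labels are consecutive on $\T$.
\end{lemma}

\begin{proof}
By~\eqref{eq:lab1}, the labels of distinct points of $\cS$ are more than $20r_1$ apart. For every $\theta$, maximality gives $v\in\cS$ with $\|Z(\theta)-Z(\theta_v)\|\leq3r_2$. Then $|\theta-\theta_v|\leq12r_2$, which bounds the gaps.

By~\eqref{eq:lab2}, labels change by at most $36\eta$ along an edge, and all labels in $U_v$ are within $12r_1$ of $\theta_v$. By~\eqref{eq:lab1}, $U_v$ contains every point whose label is within $36\eta$ of $\theta_v$.

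Suppose that $\theta_z$ and $\theta_{z'}$ are consecutive, and let $I$ be the arc between them. Subdivide $I$ so finely that $Z$ moves by at most $\eta$ at each step. For each subdivision point, choose a point of $\cC$ within $\eta$ of its image, taking $z$ and $z'$ at the ends. This produces a path whose labels are within $8\eta$ of $I$, by~\eqref{eq:embed}. The path therefore avoids all the other sets $U_v$.

If $\theta_z$ and $\theta_{z'}$ are not consecutive, each of the two arcs between them contains the label of another point of $\cS$. The labels along any path from $z$ to $z'$ must come within $36\eta$ of one of these two labels. The path then meets the corresponding $U_v$.
\end{proof}

Following neighbors, the algorithm lists $\cS$ as a cycle $z_0,z_1,\ldots,z_J=z_0$. In one of the two directions of traversal, the labels lift to real numbers $t_0<t_1<\cdots<t_J=t_0+1$ with $t_0\in[0,1)$.

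\subsection{Recovering the parametrization}

The \emph{truncated variation} of a function $v$ on an interval $I$ is
\[
V(v;I)=\sup\sum_i\big(|v(s_{i+1})-v(s_i)|-a\big)_+ ,
\]
where the supremum is over finite increasing sequences in $I$. It depends only on the order in which the values are visited. By stationarity, it also grows almost linearly along $x$, so it can serve as a clock. The following lemma is proved in Appendix~\ref{app:clock}.

\begin{lemma}\label{lem:clock}
There is a deterministic $\gamma\geq ca^{1-1/H}$ such that, with probability at least $1-Ca^b$,
\[
\big|V(x;[s,t])/\gamma-(t-s)\big|\leq Ca^b\qquad\text{for all }0\leq s\leq t\leq2 .
\]
\end{lemma}

The algorithm computes
\[
V_0=0,\qquad V_i=\max_{j<i}\Big\{V_j+\big(|z_i[0]-z_j[0]|-a\big)_+\Big\},
\]
and defines a step function on $\T$ by $Z_\est(t)=z_i$ for $V_i/V_J\leq t<V_{i+1}/V_J$.

Assume the conclusion of Lemma~\ref{lem:clock}, and suppose first that the labels increase along the cycle. Let $v$ be the function on $[t_0,t_J]$ that equals $z_i[0]$ on $[t_i,t_{i+1})$ and $z_J[0]$ at $t_J$. Then $V_i=V(v;[t_0,t_i])$. By Lemma~\ref{lem:order} and~\eqref{eq:scales},
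\[
\zeta:=\sup|v-x|\leq\eta+B(24r_2)^h\leq Ca^{2+1/h}.
\]
A term in the sum defining $V$ can be nonzero, for $v$ or for $x$, only if the corresponding increment of $x$ exceeds $a/2$ in absolute value. On $\cH$ there are at most $(2B/a)^{1/h}$ such terms. Consequently,
\[
|V_i-V(x;[t_0,t_i])|\leq2\zeta(2B/a)^{1/h}\leq a .
\]
Since $\gamma\geq c$, Lemma~\ref{lem:clock} gives $|V_i/V_J-(t_i-t_0)|\leq Ca^b$. It follows that
\begin{equation}\label{eq:final}
\sup_t\|Z_\est(t)-Z(t_0+t)\|\leq\eta+C(a^b+r_2)^h\leq C\eps^3\leq\eps^2 .
\end{equation}
Truncated variation is invariant under time reversal. So if the labels decrease along the cycle, the same argument gives~\eqref{eq:final} with $Z(t_0-t)$ in place of $Z(t_0+t)$.

It remains to choose between the two candidates $Y(t)=Z_\est(t)$ and $Y(t)=Z_\est(-t)$. The algorithm selects the one with the smaller value of
\[
\sup_t\big|Y(t)[1]-Y(t+1/L)[0]\big|,
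\]
and outputs $x_\est(t)=Y(t)[0]$. For the correct direction this value is at most $2\eps^2$. For the wrong direction it is at least $|x(2/L)-x(0)|-2\eps^2$. By Lemma~\ref{lem:bumps}, the increment $x(2/L)-x(0)$ has standard deviation at least $c/L$. It therefore exceeds $4\eps^2$ in absolute value with probability at least $1-C/L$. In that case the choice is correct, and
\[
\sup_t|x_\est(t)-x(t_0+t)|\leq\eps .
\]

\subsection{Sample size and running time}\label{sec:finish}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:fixed}]
For Theorem~\ref{thm:main}, let $A'=AC_2$ and $d=4\lceil A'q\rceil$. We take the constant $c$ in the theorem to be at most $(16A')^{-2}$, so that $\sqrt{L/u}\geq16A'$. Since $d\leq8A'u$,
\[
n=\lfloor L/d\rfloor\geq\frac{L}{16A'u}\geq\sqrt{L/u}\geq16,
\qquad\frac d2\log n\geq A'q\log(L/u)=A'u .
\]
Thus $n^{d/2}\geq\eta^{-A}$, and Proposition~\ref{prop:peak} applies. We set $\Delta=C_1d\leq Cq$ and $\lambda=\eta^{C_1d}\geq\eps^{Cq}$.

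By~\eqref{eq:count}, $D_{2\Delta+2}\leq\eps^{-C}$. Moreover, $\Delta\leq CL\leq C/\eps$. So $(\sigma/\eps)^{Cq}$ observations satisfy~\eqref{eq:N}. Failure can come from Lemma~\ref{lem:embed}, Proposition~\ref{prop:peak}, Lemma~\ref{lem:points}, Lemma~\ref{lem:clock} or the choice of direction. Its total probability is at most $0.05+Ca^b+C/L\leq0.1$.

Computing the moments takes $N\eps^{-C}$ operations. There are $\eps^{-C}$ grid points, and each requires one semidefiniteness test of a matrix of size $\eps^{-C}$, which is done by Gaussian elimination. The remaining stages take time polynomial in $|\cC|\leq\eps^{-C}$.

For Theorem~\ref{thm:fixed}, take $\Delta$ and $\lambda$ from Lemma~\ref{lem:crude} instead. Then~\eqref{eq:N} gives $\log N^*(\eps)\leq\eps^{-C}\log(e\sigma)$ for every $\eps\leq1/L$. Solving for $\eps$ completes the proof.
\end{proof}

\section{Discussion}

\paragraph{Super-resolution limits.}
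Theorem~\ref{thm:main} determines $\log N^*(\eps)$ up to a constant factor. The constants in our proofs are large, and the algorithm is not proposed as a practical method. We do not obtain the exact relation between $\sigma^{2q}$ and $L^{q-1}$ conjectured in~\cite{source} for finite-dimensional signals. The statistical-computational gap postulated there concerns a sample size of order $\sigma^6$, and our results neither prove nor refute it. They do show that, in the setting of Theorem~\ref{thm:main}, efficient computation costs at most a fixed power of the optimal sample size.

\paragraph{The role of the prior.}
It is shown in~\cite{source} that the likelihood of the discrete model does not determine the signal. We use the prior in two ways. Its randomness at small scales makes the curve visible to moments of low order, and its stationarity fixes the parametrization. The second use explains why the distribution of the shifts need not be known.

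\paragraph{Discrete shifts.}
The upper bound in Theorem~\ref{thm:main} also holds when the shifts are uniform on a grid of $M\geq\eps^{-C}$ points, as in the main model of~\cite{source}. The distribution of the shifts enters only in Step 4 of Proposition~\ref{prop:peak}. There we may choose the points $t$ on the grid, and an arc of radius $r\leq1/2$ around a grid point has probability at least $r$.

\paragraph{A fixed detector.}
The two exponents in Theorem~\ref{thm:fixed} do not match. We expect the lower bound to be closer to the truth, so that each additional sample per observation gains a power of $\log N$. Proving this would seem to require iterating Proposition~\ref{prop:peak} over many scales.

\paragraph{Images and cryo-EM.}
Our results concern point samples of one-dimensional signals with $1<\beta<3$. In cryo-EM, the noiseless images trace a three-dimensional set, to which the same moment test could be applied. Two obstacles remain. A local change to the volume affects many viewing directions, so Step 1 of Proposition~\ref{prop:peak} needs a substitute. In addition, truncated variation would have to be replaced by a method for recovering orientations from the geometry of that set.

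\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We construct a map that preserves $\Phi$, moves most points by a definite distance, and nearly preserves the Gaussian measure.

\paragraph{A vector field tangent to the fibers.}
Let $r\leq n-1$ be the generic rank of the Jacobian of $\Phi$. If $r=0$, let $v$ be a constant unit vector. Otherwise, choose an $r\times(r+1)$ submatrix of the Jacobian of generic rank $r$. Let $v$ have the signed maximal minors of this submatrix in the chosen $r+1$ coordinates, and zeros elsewhere.

Then $v$ is a nonzero polynomial vector field of degree at most $M=nm$. It is divergence-free, by the equality of mixed partial derivatives (the Piola identity). Moreover, $\langle\nabla\Phi_i,v\rangle=0$ for every $i$. Indeed, up to sign, this is either a determinant with a repeated row or a minor of order $r+1$ of the Jacobian.

\paragraph{The field varies slowly near most points.}
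Let $g$ be a nonzero univariate polynomial of degree at most $M$, and let $R>0$. If $|g'(y)|>R|g(y)|$, then $y$ is within $M/R$ of a complex root of $g$. This event has Gaussian probability at most $M^2/R$.

Now let $g$ be a vector-valued polynomial on $\R^n$ of degree at most $M$, and let $w$ be an independent standard Gaussian vector. At a point where $\|\partial_ig\|>R\|g\|$, with probability at least $1/2$ we have both $|\langle w,\partial_ig\rangle|>0.3\|\partial_ig\|$ and $|\langle w,g\rangle|\leq3\|g\|$. Apply the univariate bound, with $R/10$, to $\langle w,g\rangle$ as a function of the $i$-th coordinate. This gives
\[
\Prob\big(\|\partial_ig(\xi)\|>R\|g(\xi)\|\big)\leq20M^2/R .
\]

Take $R=400M^3n$, and let $\nabla^jv$ be the tensor of $j$-th derivatives of $v$. Let $\Omega$ be the set of $\xi$ such that $v(\xi)\neq0$, $\|\xi\|\leq5\sqrt n$, and
\[
\|\partial_i\nabla^jv(\xi)\|\leq R\|\nabla^jv(\xi)\|\qquad\text{for all }1\leq i\leq n,\ 0\leq j<M .
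\]
Then $\Prob(\xi\notin\Omega)\leq0.04+0.05<0.1$. On $\Omega$ we have $\|\nabla^jv\|\leq(\sqrt nR)^j\|v\|$ for all $j$. With $s=1/(200\sqrt nR)$, Taylor's formula yields
\begin{equation}\label{eq:slow}
\|v(\xi+z)-v(\xi)\|\leq(e^{1/200}-1)\|v(\xi)\|\leq0.01\|v(\xi)\|\qquad(\xi\in\Omega,\ \|z\|\leq s).
\end{equation}

\paragraph{The flow.}
Let $T$ be the time-$s$ flow of the field $v/\|v\|$ on $\{v\neq0\}$. It is injective and preserves $\Phi$. By~\eqref{eq:slow}, it is defined on $\Omega$, and there $0.9s\leq\|T\xi-\xi\|\leq s$. Since $v$ is divergence-free,
\[
\operatorname{div}(v/\|v\|)=-\langle v/\|v\|,\nabla\log\|v\|\rangle .
\]
By Liouville's formula, the Jacobian determinant of $T$ at $\xi\in\Omega$ is $\|v(\xi)\|/\|v(T\xi)\|\geq0.99$. The Gaussian density at $T\xi$ is at least $e^{-5\sqrt ns-s^2/2}\geq0.99$ times its value at $\xi$.

Let $E=\{\xi:\|G(\Phi(\xi))-\xi\|\leq s/3\}$. Two points of $E$ with the same value of $\Phi$ are at most $2s/3$ apart. Hence $T(E\cap\Omega)$ is disjoint from $E$, and
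\[
1\geq\Prob(E)+\Prob\big(T(E\cap\Omega)\big)\geq\Prob(E)+0.9\big(\Prob(E)-0.1\big).
\]
So $\Prob(E)\leq0.6$. Since $s/3\geq c_1(nm)^{-5}$ for an absolute constant $c_1$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

Extend $x$ periodically to $\R$, and write $V[s,t]=V(x;[s,t])$. Inserting a point into a sequence decreases the corresponding sum by at most $a$. Therefore, for $r\leq s\leq t$,
\begin{equation}\label{eq:additive}
V[r,s]+V[s,t]\leq V[r,t]\leq V[r,s]+V[s,t]+a .
\end{equation}
An interval of length $t$ contains at most $t(\|x\|_h/a)^{1/h}$ non-overlapping subintervals over which the increment of $x$ is at least $a$ in absolute value. In particular, $V[0,t]$ has finite moments of all orders.

\paragraph{The mean.}
Let $m(t)=\E V[0,t]$. By stationarity and~\eqref{eq:additive}, the nondecreasing function $m$ is superadditive, and $m+a$ is subadditive. Hence $\gamma=\lim_{t\to\infty}m(t)/t$ exists, and
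\[
\gamma t-a\leq m(t)\leq\gamma t .
\]
Let $t_*=a^{1/H}$. By Lemma~\ref{lem:bumps} with one bump of width $t_*$ at the origin, $x(t_*)-x(0)$ has standard deviation at least $c_0a$. Thus $m(t_*)\geq\E(|x(t_*)-x(0)|-a)_+\geq ca$, and so $\gamma\geq ca^{1-1/H}$.

\paragraph{The variance.}
Let $[s_i,s_i']$, $1\leq i\leq n$, be fixed non-overlapping subintervals of $[0,2]$. Let $\Lambda=\sum_i\pm(x(s_i')-x(s_i))$, with fixed signs. Let $g$ be the periodization of the corresponding signed sum of indicator functions. Then $|g|\leq2$, the total variation of $g$ is at most $2n$, and
\[
\Var\Lambda=\sum_j4\pi^2j^2S[j]\,|\hat g[j]|^2\leq C\sum_{j\neq0}|j|^{1-2H}|\hat g[j]|^2 .
\]
If $H\geq1/2$, this is at most $C$. If $H<1/2$, we use
\[
\sum_{K\leq|j|<2K}|\hat g[j]|^2\leq C\big\|g(\cdot+\tfrac1{4K})-g\big\|_{L^2}^2\leq C\min(1,n/K)
\]
and sum over dyadic $K$. In both cases, $\Var\Lambda\leq Cn^{(1-2H)_+}$.

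Let $t\leq2$, and restrict the supremum defining $V[0,t]$ to a finite grid. The result is a maximum of finitely many affine functions $\Lambda-na$ of a Gaussian vector. In a maximizer, every increment is at least $a$ in absolute value, so $n\leq2(\|x\|_h/a)^{1/h}$. The Gaussian Poincar\'e inequality bounds the variance of the maximum by $C\,\E\,n^{(1-2H)_+}$. Refining the grid and using monotone convergence, we obtain
\[
\Var V[0,t]\leq Ca^{-(1-2H)_+/h}\leq Ca^{4b}\gamma^2 .
\]
For the last inequality, recall that $h=H/2$ and $\gamma^2\geq ca^{2-2/H}$. Also, $4b=2$ when $H\leq1/2$, and $4b=2/H-2$ when $H\geq1/2$.

\paragraph{Uniformity.}
By Chebyshev's inequality, $|V[0,t]-m(t)|\leq a^b\gamma$ except with probability $Ca^{2b}$. Take a union bound over a grid in $[0,2]$ with $\lceil2a^{-b}\rceil$ equal steps. Since $V[0,t]$ is monotone in $t$, and $a/\gamma\leq Ca^b$, with probability at least $1-Ca^b$ we have
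\[
|V[0,t]/\gamma-t|\leq Ca^b\qquad\text{for all }t\in[0,2].
\]
The statement for general intervals follows from~\eqref{eq:additive}. \qed

\end{document}
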